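# Dividing the infinite-fold enhancement: entanglement-assisted broadcast of one message to many receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement raises the classical capacity of a thermal-noise Bosonic channel by a factor of order $\ln(1/N_S)$, where $N_S\ll1$ is the mean transmitted photon number per mode. A natural setting for this gain is radio, where one transmission ordinarily serves many listeners. We ask how much of the gain survives when $K$ non-cooperating receivers must decode the same message. For identical thermal-loss channels with nonzero noise and transmissivity at most $1/K$, we determine the capacity at every power, allowing arbitrary multipartite entanglement. It is given by a convex optimization over the brightness distribution of a downconversion source, and is approached with linear-optical modulation. As $N_S\to0$ at fixed $K$, it equals the single-receiver entanglement-assisted capacity at power $N_S/K$, up to $o(N_S)$. At fixed received noise, the largest gain in rate over the Holevo capacity decays exponentially in $K$, and we find the exponent and the prefactor. For two receivers and $N_S$ at least the background photon number, we solve the optimization explicitly.

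---

*Introduction*—One proposed use of a network that distributes entanglement is to speed up noisy classical links. Consider the lossy Bosonic channel $\mathcal N_\eta^{N_B}$, of transmissivity $\eta$, whose environment is thermal with mean photon number $N_B$. Alice may transmit $N_S$ photons per mode on average. We measure information in nats and write
$$N=(1-\eta)N_B,\qquad N_S'=\eta N_S+N,\qquad \tau=\frac{\eta}{N+1}.$$
With $g(x)=(x+1)\ln(x+1)-x\ln x$, the Holevo capacity [1] and the entanglement-assisted capacity [2] are
$$C=g(N_S')-g(N),\tag{1}$$
$$C_E=g(N_S)+g(N_S')-g(A_+)-g(A_-),\tag{2}$$
where $A_\pm=\frac12[D-1\pm(N_S'-N_S)]$ and $D=\sqrt{(N_S+N_S'+1)^2-4\eta N_S(N_S+1)}$.

When $N>0$, the ratio $C_E/C$ diverges like $\ln(1/N_S)$ as $N_S\to0$. Guha, Zhuang and Bash [3] proposed a structured transceiver for this infinite-fold enhancement, with radio-frequency links as the application. Other encodings and receivers appear in [4].

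Radio is a broadcast medium. Without entanglement, a code that works for one listener works for every listener with the same channel, so a larger audience costs nothing. Entanglement, however, cannot be copied. Alice could serve $K$ listeners in turn at rate $C_E/K$, or ignore the entanglement and serve them together at rate $C$. Can a multipartite state do better, and how large an audience can benefit?

Earlier work treats entanglement-assisted Bosonic multiple-access channels [5], achievable rates for independent messages on general broadcast channels [6], and private communication over broadcast channels [7]. For noiseless channels, the dense-coding advantage of a shared state is known to be monogamous [8]. To our knowledge, the entanglement-assisted common-message capacity of the thermal-loss channel has not been studied.

In this paper we determine it. The entropy bound in our converse builds on the heat-flow method of König and Smith, and on its conditional versions by De Palma, Trevisan and Huber [9]. The main further ingredient is a sharp limit on how well $K$ parties can simultaneously predict one field mode.

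*Capacity and transmitter design*—Let $K\ge2$. Each of $K$ receivers sees Alice through $\mathcal N_\eta^{N_B}$. We assume throughout that
$$N_S>0,\qquad N_B>0,\qquad 0<\eta\le 1/K.\tag{3}$$
The last condition says that the receivers together collect no more than the transmitted power.

Before the message is chosen, the $K+1$ parties share any state they like, with no limit on its energy or dimension. Alice applies a message-dependent operation to her share and sends $m$ modes. Their mean photon number, averaged over the uniform message, is at most $mN_S$. Each receiver measures his $m$ modes jointly with his own share. The receivers do not communicate. Let $C_K$ be the supremum of rates at which every receiver's average error probability can be made to vanish.

For a probability distribution $p$ on $[0,\infty)$ and $0<s<1$, define
$$H_p(s)=\int\frac{x+K(1-s)}{(K-1)x+K^2s(1-s)}\,p(dx),\qquad V_p(s)=N+(1-K\eta)s+\frac{\eta}{H_p(s)},\tag{4}$$
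$$F(p)=1+\int_0^1\ln V_p(s)\,ds.\tag{5}$$

**Theorem.** *Under (3),*
$$C_K=g(N_S')-\min\Big\{F(p):\ \int x\,p(dx)\le N_S\Big\},\tag{6}$$
*and $F$ is convex.*

The distribution $p$ describes a source. For $p=\sum_{i=1}^Mp_i\delta_{x_i}$ with mean $n\le N_S$, the scheme is as follows.

1. Prepare $M$ two-mode squeezed vacuum (TMSV) pairs, with signals $d_i$, idlers $b_i$, and $x_i$ photons per mode.
2. Mix the signals in an interferometer whose first output is $a=\sum_i\sqrt{p_i}\,d_i$. Alice keeps $a$.
3. Split each of the other outputs $a_2,\dots,a_M$, and each idler, into $K$ equal beams. Each receiver stores one beam of each.
4. To transmit, Alice takes $L$ independent copies of $a$. She passes them through a message-dependent interferometer and adds message-dependent displacements of mean power $N_S-n$ per mode.

Appendix A of the Supplementary Information shows that, with an outer code, this scheme approaches the rate $g(N_S')-F(p)$. Appendix B shows that no shared state, Gaussian or not, gives a rate above (6).

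*Dim transmitters and large audiences*—For fixed $K$, $\eta$ and $N_B$, we prove in Appendix C that, as $N_S\to0$,
$$C_K(N_S)=C_E(N_S/K)+o(N_S)=\frac{\tau N_S}{K}\ln\frac1{N_S}+O(N_S).\tag{7}$$
Thus $C_K/C_E\to1/K$. The enhancement over $C$ remains unbounded, but it is divided by the size of the audience. One TMSV source with its idler split $K$ ways achieves $C_K$ up to $o(N_S)$. It beats serving the listeners in turn by $(\tau N_S/K)\ln K+o(N_S)$.

The leading term extends to unequal channels. Let receiver $k$ have fixed transmissivity $\eta_k>0$ and received noise $N_k>0$, with $\sum_k\eta_k\le1$. The common-message capacity is then
$$\frac{N_S\ln(1/N_S)}{\sum_k(N_k+1)/\eta_k}+O(N_S).\tag{8}$$
To leading order, one common message costs as much as $K$ separate ones.

For identical channels, let $\Delta_K=\sup_{N_S}(C_K-C)$ be the largest gain that entanglement offers at any power. In Appendix D we prove that
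$$\Delta_K=(1+o(1))\,\frac{\eta}{eN}\left(1+\frac1N\right)^{-K(N+1)}\tag{9}$$
as $K\to\infty$ with $N$ fixed, uniformly in $0<\eta\le1/K$. Since $(1+1/N)^{N+1}>e$, for $N_S\le1$ the relative gain $C_K/C-1$ is $O(e^{-K}/N_S)$ in this limit. A substantial gain therefore reaches only $O(\ln(1/N_S))$ listeners.

*Two receivers*—For $K=2$ and $N_S\ge N_B$, the minimum in (6) can be found explicitly (Appendix E):
$$C_2=g(N_S')-1-\int_0^1\ln\!\Big[(1-\eta)\sqrt{(N_B+s)(N_B+1-s)}+\eta\sqrt{s(1-s)}\Big]ds.\tag{10}$$
A minimizing distribution is
$$p_*(dx)=\frac{1}{2\pi N_B(1+x)}\sqrt{\frac{x_*-x}{x}}\;dx,\qquad 0<x<x_*=4N_B(N_B+1).\tag{11}$$
It does not depend on $\eta$, and its mean is $N_B$. Alice makes her entangled mode exactly as bright as the background, and spends the remaining power on displacements.

*Practical considerations and discussion*—Take $\eta=0.01$ and $N_B=10$, as in [3], and $N_S=10^{-6}$. For a lone receiver, $C_E/C\approx13.3$. By Eq. (C1), a single split TMSV source achieves ratios of about $7.0$, $3.6$ and $1.9$ for $2$, $4$ and $8$ receivers.

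A single brightness attains $C_E$ for one receiver. For $K\ge2$ it is never an exact minimizer in (6), as Appendix E shows. It always helps to tap off a little signal light in advance and give it to the receivers.

Our achievability proof uses general joint measurements, and our converse concerns vanishing error probability. We leave open a structured receiver attaining (6), a strong converse, and the exact capacity for unequal channels.

---

# Supplementary Information

For operators with finite second moments in a given state, and $0\le s\le1$, we write
$$\langle P,O\rangle_s=(1-s)\langle P^\dagger O\rangle+s\langle OP^\dagger\rangle,\qquad \|O\|_s^2=\langle O,O\rangle_s,$$
$$\Omega(P,O)=\langle P,O\rangle_1-\langle P,O\rangle_0.$$
Each form $\langle\cdot,\cdot\rangle_s$ is positive semidefinite. The form $\Omega(P,O)$ is the mean of $[O,P^\dagger]$, and vanishes when $P$ and $O$ act on different subsystems. We often use the identity $g(x)=1+\int_0^1\ln(x+s)\,ds$.

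## Appendix A: Rate achieved by the transmitter

### 1. Properties of the rate formula

A subscript $x$ stands for the point mass $\delta_x$. Put
$$c=K(1-s),\qquad \nu_s=N+(1-\eta)s,\qquad W_p=\frac1{H_p}-(K-1)s.$$
Then
$$V_p=\nu_s+\eta W_p,\qquad W_x=x+s-\frac{x(x+1)}{x+c}=s+\frac{x(c-1)}{x+c}.\tag{A1}$$
For a second form, set
$$\theta=\frac{c-1}{K-1},\qquad z=\frac{K^2s(1-s)}{K-1},\qquad u_p=\int\frac{x}{x+z}\,p(dx).$$
Substitution gives $H_p=(1-\theta u_p)/(Ks)$, so
$$W_p=s+\frac{Ks\,\theta u_p}{1-\theta u_p}.\tag{A2}$$

We have $0\le W_x\le K$. Since $1/H_p$ is a harmonic mean of the $1/H_x$, also $0\le W_p\le K$. For each $s$, $H_x(s)$ is bounded and continuous in $x$. Dominated convergence now shows that $F$ is weakly continuous.

The distributions of mean at most $N_S$ form a weakly compact set, so the minimum in (6) exists. Finitely supported distributions are dense in this set, by rounding $x$ down. Finally, $F$ is convex because $H_p$ is linear in $p$ and $h\mapsto\ln(b+\eta/h)$ is convex for $b\ge0$.

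### 2. Conditional entropy of the shared state

Let $R$ be one receiver's channel output, with field $r$, when the unmodulated mode $a$ is sent. Let $B$ be his stored modes. We show that $S(R|B)=F(p)$.

Consider a zero-mean Gaussian state of $\ell$ modes. Suppose one can pick from each mode its annihilation or creation operator, $y_i$, so that all $\langle y_iy_j\rangle$ vanish. The Gram matrix $\Gamma_s=(\langle y_i,y_j\rangle_s)$ equals $\Gamma_{1/2}+(s-\frac12)\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. The symplectic eigenvalues $\mu_i$ are the moduli of the eigenvalues of $\Sigma\Gamma_{1/2}$. Hence $\det\Gamma_s=\prod_i[\mu_i\pm(s-\frac12)]$, and the entropy is
$$\sum_i g(\mu_i-\tfrac12)=\ell+\int_0^1\ln\det\Gamma_s\,ds.$$

This applies to $(r,a_2',\dots,a_M',b_1'^\dagger,\dots,b_M'^\dagger)$, where primes denote the receiver's beams, and to the same list without $r$. It therefore suffices to show that the Schur complement of $\Gamma_s$ onto $r$ is $V_p(s)$.

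The idler block is diagonal with entries $x_i/K+1-s$, and $\langle b_i'^\dagger,d_i\rangle_s=\sqrt{x_i(x_i+1)/K}$. Let $U$ be the real orthogonal matrix of the source interferometer, and let $Q=\mathrm{diag}(\sqrt\eta,K^{-1/2},\dots,K^{-1/2})$. By (A1), eliminating the idlers leaves
$$\begin{aligned}&QU\,\mathrm{diag}(W_{x_i}-s)\,U^TQ+\mathrm{diag}(N+s,s,\dots,s)\\&\quad=QU\,\mathrm{diag}(1/H_{x_i})\,U^TQ+\mathrm{diag}\big(N+(1-K\eta)s,0,\dots,0\big).\end{aligned}$$
The inverse of the first matrix on the last line has $(1,1)$ entry $H_p/\eta$. The Schur complement is thus $V_p(s)$, as required.

### 3. Modulation and coding

Sharing power between entanglement and displacements, and randomizing within subspaces on which the input state is uniform, are both familiar devices [10]. We randomize with passive optics because it commutes with the channel.

Apply to $L$ copies of $a$ a Haar-random interferometer in $U(L)$, followed by independent circular Gaussian displacements of variance $N_S-n$. By covariance of the channel, every letter of this ensemble produces a state of entropy $L\,S(RB)$ on $R^LB^L$. In the average state, $R^L$ is thermal with entropy $Lg(N_S')$, and $B^L$ is unchanged.

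The subspaces of fixed total photon number carry inequivalent irreducible representations of $U(L)$. By Schur's lemma, the Haar average measures the total photon number and prepares the maximally mixed state with that number. The outcome has mean $Ln$, and so has entropy at most $g(Ln)$. Data processing gives $I(R^L;B^L)\le g(Ln)$ for the average state. The Holevo information of the ensemble is therefore at least
$$L\,[g(N_S')-F(p)]-g(Ln).$$

For a classical-input channel with an additive cost, the Holevo information of an ensemble with finite output entropy and admissible mean cost is achievable [11]. All $K$ receivers see the same classical-input channel, so one codebook serves them all. Dividing by $L$, letting $L\to\infty$, and optimizing over finitely supported $p$ proves achievability in (6).

## Appendix B: Proof of the converse

### 1. Reduction to one channel use

For $R$ of finite energy and arbitrary $B$, the conditional entropy $S(R|B)=S(R)-I(R;B)$ is finite and concave, and obeys the chain rule [12].

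The message $\mathsf X$ is independent of the share $B_k$ of receiver $k$. Hence
$$I(\mathsf X;R_k^mB_k)\le m\,g(N_S')-\sum_{j=1}^mS(R_{k,j}\,|\,R_{k,<j}B_k\mathsf X).$$
Choose $j$ uniformly. Enlarge $B_k$ to contain $R_{k,<j}$ and classical copies of $j$ and $\mathsf X$, and let $A$ be the $j$-th input mode. This gives one state on $AB_1\cdots B_K$, with $\langle a^\dagger a\rangle\le N_S$. By Fano's inequality, the rate $\mathcal R$ satisfies
$$\mathcal R\le g(N_S')-S(R_k|B_k)+o(1)\qquad\text{for every }k.\tag{B1}$$
It remains to prove, for every such state, that
$$\frac1K\sum_kS(R_k|B_k)\ge\min_pF(p).\tag{B2}$$

Call the input *regular* if each $B_k$ is finite dimensional, $A$ is supported on finitely many Fock states, and the state dominates $\delta\,|0\rangle\langle0|_A\otimes\mathbb 1$ for some $\delta>0$. Any input is a trace-norm limit of regular inputs of no greater energy. To see this, truncate each system locally, moving the excess weight to a fixed vector (the vacuum for $A$), and mix in a little of the vacuum tensored with the maximally mixed state.

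Mutual information is lower semicontinuous, and $S(R_k)$ is continuous under an energy bound [11]. Lower bounds on positive combinations of the $S(R_k|B_k)$ therefore pass to the limit. From now on the input is regular.

### 2. An entropy bound from a family of Fisher informations

Fix a receiver, and let $\rho$ be his state on $RB$. It is a Schwartz operator, meaning that its Fock matrix elements decay faster than any power. Also $\rho\ge\delta\,\sigma_N\otimes\mathbb 1$, where $\sigma_N$ is thermal with mean $N$. For $0<s<1$ define
$$J(s)=\sup_{O\ne0\text{ bounded}}\frac{|\Omega(r,O)|^2}{\|O\|_s^2}=\sum_{i,j}\frac{|r_{ij}|^2(\lambda_i-\lambda_j)^2}{s\lambda_i+(1-s)\lambda_j}.\tag{B3}$$
The sum is taken in an eigenbasis of $\rho$, with eigenvalues $\lambda_i$, and the equality follows from Cauchy–Schwarz. Since $\Omega(r,r)=1$, Cauchy–Schwarz also gives $J(s)\ge1/\|r\|_s^2$.

**Lemma 1.** *For such a state, $S(R|B)\ge1-\int_0^1\ln J(s)\,ds$.*

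Moving the logarithm outside the integral gives the weaker conditional isoperimetric inequality of De Palma and Huber [9]. Resolving a Fisher information into the forms (B3) goes back to the theory of monotone metrics, and was used for Bosonic entropy inequalities by Beigi and Mehrabi [13]. Here we apply the Stam inequality to each $s$ separately.

*Proof.* Let $\rho_t=\mathbb E\,\mathsf D_\xi\rho\,\mathsf D_\xi^\dagger$, where $\mathsf D_\xi$ displaces $R$ by a circular Gaussian $\xi$ with $\mathbb E|\xi|^2=t$. Let $J_t$ be (B3) evaluated in $\rho_t$.

*Step 1: Stam inequality.* For bounded $O$, put $O_\xi=\mathsf D_\xi^\dagger O\mathsf D_\xi$ and $\phi(\xi)=\mathrm{Tr}\,\rho O_\xi$. Then $\partial_\xi\phi=\Omega_\rho(r,O_\xi)$. Gaussian integration by parts gives
$$\alpha:=\Omega_{\rho_t}(r,O)=\mathbb E\,\partial_\xi\phi=t^{-1}\,\mathbb E\,\bar\xi\phi.$$
Applying Cauchy–Schwarz to both expressions for $\alpha$,
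$$\|O\|_{s,\rho_t}^2=\mathbb E\|O_\xi-\phi\|^2_{s,\rho}+\mathbb E|\phi|^2\ge\frac{\mathbb E|\partial_\xi\phi|^2}{J(s)}+\mathbb E|\phi|^2\ge|\alpha|^2\Big(\frac1{J(s)}+t\Big).$$
Thus $J_t\le J/(1+tJ)$.

*Step 2: entropy growth.* The flow multiplies the characteristic function by a Gaussian. It is right-differentiable in the Schwartz topology, with
$$\dot\rho_t=r\rho_tr^\dagger+r^\dagger\rho_tr-\tfrac12\{r^\dagger r+rr^\dagger,\rho_t\}.$$
Since $\rho_t\ge\delta\,\sigma_{N+t}\otimes\mathbb 1$, we have $0\le-\ln\rho_t\le\mathrm{const}\cdot(1+r^\dagger r)$ as quadratic forms. So $X\mapsto-\mathrm{Tr}\,X\ln\rho_t$ is continuous on Schwartz operators, and the trace converges absolutely in the eigenbasis of $\rho_t$.

Klein's inequality gives $S(\rho_{t+\epsilon})-S(\rho_t)\le-\mathrm{Tr}[(\rho_{t+\epsilon}-\rho_t)\ln\rho_t]$. In that eigenbasis, the upper right derivative of $S(\rho_t)$ is therefore at most
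$$\sum_{i,j}|r_{ij}|^2(\lambda_i-\lambda_j)(\ln\lambda_i-\ln\lambda_j)=\int_0^1J_t(s)\,ds<\infty.$$
The function $S(\rho_t)$ is continuous, and the marginal on $B$ is constant. Integrating with Step 1 yields
$$S(R|B)_{\rho_t}-S(R|B)_\rho\le\int_0^1\ln(1+tJ(s))\,ds.$$

*Step 3: large $t$.* For $t\ge1$, adding noise $t$ is the same as heterodyning and then preparing a displaced thermal state with $t-1$ thermal photons. Concavity gives $S(R|B)_{\rho_t}\ge g(t-1)=\ln t+1+o(1)$. Hence
$$S(R|B)_\rho\ge1-\int_0^1\ln(t^{-1}+J)\,ds+o(1).$$
Monotone convergence as $t\to\infty$ finishes the proof. ∎

### 3. How well $K$ receivers can predict one mode

Each error probability depends only on that receiver's marginal channel, so we may choose any joint channel with the right marginals. We use a passive splitter sending a fraction $\tau$ to each receiver, followed by independent quantum-limited amplifiers of gain $N+1$. In the Heisenberg picture,
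$$r_k=\sqrt\eta\,a+f_k,\qquad f_k=\sqrt{N+1-\eta}\;e_k+\sqrt N\,e_k'^\dagger.$$
Here $e_k$ is a normalized combination of the splitter's vacuum inputs, and $e_k'$ is the vacuum input of the $k$-th amplifier. Note that $\|f_k\|_s^2=\nu_s$.

Let $\mathcal A_k$ be the span of $r_k$ and the bounded operators on $R_kB_k$. For $O\in\mathcal A_k$,
$$\Omega(a,O)=\sqrt\eta\;\Omega(r_k,O),\qquad\langle f_k,O\rangle_s=\nu_s\,\Omega(r_k,O).\tag{B4}$$
To see this, let $y$ be $a$, $e_k$ or $e_k'^\dagger$. The number $\gamma=[y,r_k^\dagger]$ is respectively $\sqrt\eta$, $\sqrt{N+1-\eta}$ or $-\sqrt N$. The field $y-\gamma r_k$ commutes with $r_k$ and $r_k^\dagger$, so it belongs to the other output modes of the dilation. Hence $\Omega(y,O)=\gamma\,\Omega(r_k,O)$. The vacuum conditions $\langle e_k,O\rangle_0=\langle e_k'^\dagger,O\rangle_1=0$ now give (B4).

Call a tuple $(\alpha;Y_1,\dots,Y_K)$ *admissible* if $\alpha\in\mathbb C$, $Y_k\in\mathcal A_k$ and $\sum_k\Omega(a,Y_k)=0$.

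**Lemma 2.** *There is a distribution $p$, of mean at most $\langle a^\dagger a\rangle$, such that for all $0<s<1$ and all admissible tuples,*
$$\frac1K\sum_k\|\alpha a+Y_k\|_s^2\ge|\alpha|^2\,W_p(s).$$

*Proof. Step 1: a norm identity.* Put $X_k=\alpha a+Y_k$ and $\bar X=\frac1K\sum_kX_k$. Define
$$P_s=\|\bar X\|_s^2,\qquad Z_s=\frac1{K(K-1)}\sum_k\|X_k-\bar X\|_s^2,$$
so that $\frac1K\sum_k\|X_k\|_s^2=P_s+(K-1)Z_s$.

Let $\omega=K^{-2}\sum_k\Omega(Y_k,Y_k)$. Different receivers hold different systems, so $\Omega(Y_k,Y_l)=0$ for $k\ne l$. Together with admissibility, this gives
$$P_1-P_0=|\alpha|^2+\omega,\qquad\frac1K\sum_k\Omega(X_k,X_k)=|\alpha|^2+K\omega.$$
Therefore $Z_1-Z_0=\omega$, and
$$P_1+Z_0=|\alpha|^2+P_0+Z_1.\tag{B5}$$

*Step 2: two projections.* For $i=0,1$, let $\mathcal P_i$ and $\mathcal Z_i$ be the Hilbert spaces obtained from the admissible tuples with squared seminorms $P_i$ and $Z_i$. Each tuple maps linearly into $\mathcal P_1\oplus\mathcal Z_0$, and also into $\mathbb C\oplus\mathcal P_0\oplus\mathcal Z_1$, with first coordinate $\alpha$. By (B5), its two images have equal norm.

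Identify the closures of the two ranges, and adjoin their orthogonal complements. The result is one Hilbert space containing both direct sums, in which each tuple is a single vector $v$. Let $\Pi$ project onto $\mathcal P_1$, let $1-E$ project onto $\mathcal P_0$, and let $w$ be the unit vector $1$ of the summand $\mathbb C$. Then $Ew=w$, $\langle w,v\rangle=\alpha$, and
$$\|\Pi v\|^2=P_1,\quad\|(1-\Pi)v\|^2=Z_0,\quad\|(1-E)v\|^2=P_0,\quad\|Ev\|^2=|\alpha|^2+Z_1.$$
Consequently,
$$\frac1K\sum_k\|X_k\|_s^2+(K-1)s|\alpha|^2=\langle v,T_sv\rangle\ge\frac{|\alpha|^2}{\langle w,T_s^{-1}w\rangle},\tag{B6}$$
where $T_s$ is the positive invertible operator
$$\begin{aligned}T_s&=s\Pi+(K-1)(1-s)(1-\Pi)+(1-s)(1-E)+(K-1)sE\\&=(K-1)E+c(1-E)+(1-c)\Pi.\end{aligned}$$

*Step 3: the distribution $p$.* As in Halmos's analysis of two subspaces [14], consider $q=E\Pi E$ on the range of $E$. The tuple $(1;0,\dots,0)$ has $Z_0=Z_1=0$. Its vector $v_0$ therefore satisfies $\Pi v_0=v_0$, $Ev_0=w$ and $\|v_0\|^2=\langle a^\dagger a\rangle+1$. For $\epsilon>0$,
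$$\langle w,(q+\epsilon)^{-1}w\rangle=\langle v_0,\Pi E(E\Pi E+\epsilon)^{-1}E\Pi v_0\rangle\le\langle a^\dagger a\rangle+1.$$
So the spectral measure of $q$ in $w$ has no atom at zero. Let $p$ be its image under $x=1/q-1$. It has mean at most $\langle a^\dagger a\rangle$ and does not depend on $s$.

*Step 4: evaluation.* In the decomposition given by $E$ and $1-E$, write $\Pi=\begin{pmatrix}q&G\\G^\dagger&q'\end{pmatrix}$. From $\Pi^2=\Pi$ we get $GG^\dagger=q(1-q)$ and $Gq'=(1-q)G$. The Schur complement of $T_s$ onto the range of $E$ is thus
$$K-1+(1-c)q-\frac{(1-c)^2q(1-q)}{c+(1-c)(1-q)}.$$
At $q=1/(1+x)$ this equals $K-1+c(1-c)/(x+c)=1/H_x(s)$. Hence $\langle w,T_s^{-1}w\rangle=H_p(s)$, and (B6) is the claim. ∎

### 4. Completion of the proof

Take bounded $O_k$ on $R_kB_k$ such that the numbers $\alpha_k=\Omega(r_k,O_k)$ have average $1$. Then $O_k-f_k=\sqrt\eta\,a+(O_k-r_k)$, and the tuple $(\sqrt\eta;\,O_k-r_k)$ is admissible by (B4). Equation (B4) and Lemma 2 give
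$$\frac1K\sum_k\|O_k\|_s^2=\nu_s+\frac1K\sum_k\|O_k-f_k\|_s^2\ge\nu_s+\eta W_p=V_p.$$

Let $J_k$ be (B3) for receiver $k$, and let $\bar J=\frac1K\sum_kJ_k$. For fixed $s$, choose $\alpha_k=J_k/\bar J$ and let $\|O_k\|_s^2$ approach its infimum $\alpha_k^2/J_k$. This shows that $1/\bar J\ge V_p$. By Lemma 1 and concavity of the logarithm,
$$\frac1K\sum_kS(R_k|B_k)\ge1-\int_0^1\ln\bar J\,ds\ge F(p).$$
This proves (B2), and with it the Theorem. ∎

## Appendix C: Rate scaling in the low photon number regime

### 1. Identical receivers

Let $f(x)=F(\delta_x)$ and $\beta=\ln(1+1/N)$. By Appendix A, $f(x)$ is the conditional entropy of a two-mode Gaussian state. Its photon numbers are $N+\eta x$ and $x/K$, and its squared cross correlation is $\eta x(x+1)/K$. Its normal modes have photon numbers $N+\eta x-\tau x/K+O(x^2)$ and $(1-\tau)x/K+O(x^2)$. Hence
$$g(N+\eta x)-f(x)=\beta\tau\frac xK+g\Big(\frac xK\Big)-g\Big((1-\tau)\frac xK\Big)+O\Big(x^2\ln\frac1x\Big).\tag{C1}$$
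The same expansion of (2) shows that this is $C_E(x/K)+o(x)$. To prove (7), it remains to show that $\min_pF(p)=f(n)+o(n)$, where $n=N_S$.

Fix $0<\epsilon<1/K$, and let $z_\epsilon$ be the common value of $z$ at $s=\epsilon$ and $s=1-\epsilon$. If $p$ has mean at most $n$, Jensen's inequality gives $u_p\le u_n$. We may therefore choose $y\in[0,n]$ with $u_y=u_p$ at $z=z_\epsilon$.

In terms of $t=x/(x+z_\epsilon)$,
$$\frac{x}{x+z}=\frac{z_\epsilon t}{z+(z_\epsilon-z)t}.$$
This is concave in $t$ for $z\le z_\epsilon$ and convex for $z\ge z_\epsilon$. We use Jensen's inequality and (A2) on three intervals.

- For $s\ge1-\epsilon$, we have $u_p\le u_y$ and $\theta<0$. Hence $V_p\ge V_y$.
- For $\epsilon\le s\le1-\epsilon$, we have $u_y\le u_p\le u_n\le u_y+(n-y)/z_\epsilon$. Hence $|\ln V_p-\ln V_y|\le b_\epsilon(n-y)$, with $b_\epsilon$ independent of $p$ and $n$.
- For $s\le\epsilon$, we have $\theta>0$. Hence $V_p\ge N+s\ge V_y-\eta n$.

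Integrating gives $F(p)\ge f(y)-b_\epsilon(n-y)-\epsilon\eta n/N$. On the other hand,
$$f'(x)=\int_0^1\frac{\eta\,c(c-1)}{(x+c)^2\,V_x}\,ds\longrightarrow-\infty\qquad(x\downarrow0),\tag{C2}$$
because the part with $c\ge1$ stays bounded and the part with $c<1$ diverges by Fatou's lemma. For small $n$, therefore, $f(y)-f(n)\ge b_\epsilon(n-y)$, and so $F(p)\ge f(n)-\epsilon\eta n/N$. Since $\epsilon$ was arbitrary, (7) follows.

### 2. Unequal receivers

Let $\tau_k=\eta_k/(N_k+1)$. Serving receiver $k$ alone, for a fraction of the time proportional to $1/\tau_k$, achieves (8).

For the converse, (B1), (B4) and Lemma 1 hold with each receiver's own parameters. Lemma 2 did not use equality of the channels. Define $\Lambda_k(s)$ by
$$1/J_k=N_k+\eta_kN_S+s-\eta_k\Lambda_k.$$
Then $\Lambda_k\ge0$, because $1/J_k\le\|r_k\|_s^2$.

Take $\Omega(r_k,O_k)=1$ for every $k$. By (B4), the infimum of $\|O_k-f_k\|_s^2/\eta_k$ is $N_S+s-\Lambda_k$. In particular, $1/J_k\ge N_k$. Lemma 2, applied with $\alpha=1$ and $Y_k=(O_k-r_k)/\sqrt{\eta_k}$, gives
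$$\sum_k\Lambda_k\le K(N_S+s-W_p)\le\Lambda:=KN_S+\frac{N_S(N_S+1)}{N_S/K+1-s}.$$
The second inequality uses (A2): we have $W_p\ge s$ when $\theta\ge0$, and $W_p\ge W_{N_S}$ when $\theta<0$.

Lemma 1 and $\ln(1+t)\le t$ yield
$$g(N_k+\eta_kN_S)-S(R_k|B_k)\le\int_0^1\eta_k\Lambda_kJ_k\,ds.$$
Also $(N_k+1)J_k\le1+(1-s+\Lambda)/N_k$. Divide (B1) by $\tau_k$ and sum over $k$. Every achievable rate then satisfies
$$\mathcal R\sum_k\frac1{\tau_k}\le\int_0^1\Lambda\Big(1+\frac{1-s+\Lambda}{\min_kN_k}\Big)ds=N_S\ln\frac1{N_S}+O(N_S),$$
since $\int(1-s)\Lambda\,ds$ and $\int\Lambda^2ds$ are both $O(N_S)$. This proves (8).

## Appendix D: Rate scaling with the number of receivers

By the Theorem, $\Delta_K=\sup_p\int_0^1\ln[(N+s)/V_p]\,ds$, over distributions of finite mean.

### 1. Upper bound

Put $b=K\eta s/(N+s)$, which lies in $[0,1]$. By (A2), for either sign of $\theta$,
$$\ln\frac{V_p}{N+s}=\int_{(1-b)\theta u_p}^{\theta u_p}\frac{dt}{1-t}\ge b\,\theta u_p.$$
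The right side is linear in $p$, so it suffices to bound its integral for point masses. With $x=K^2y/(K-1)$, we obtain
$$\Delta_K\le\frac{K\eta}{K-1}\,\sup_{y>0}\,y\,[I_1(y)-KI_2(y)],$$
$$I_1=\int_0^1\frac{s\,ds}{[y+s(1-s)](N+s)},\qquad I_2=\int_0^1\frac{s(1-s)\,ds}{[y+s(1-s)](N+s)}.$$
These integrals do not depend on $K$ or $\eta$. As $y\to0$, we have $I_2=\beta-O(y\ln(1/y))$ and
$$(N+1)I_1=I_2+\frac12\int_0^1\frac{ds}{y+s(1-s)}=\beta+\ln\frac1y+o(1).$$

The ratio $I_1/I_2$ is continuous on $(0,\infty)$, has a finite limit at infinity, and is $O(\ln(1/y))$ near zero. For large $K$, the condition $I_1>KI_2$ therefore forces $y\le e^{-\kappa K}$, with $\kappa>0$ depending only on $N$. Uniformly in that range,
$$I_1-KI_2=\frac{\ln(1/y)+\beta-K(N+1)\beta+o(1)}{N+1}.$$
Since $\max_y y[\ln(1/y)+t]=e^{t-1}$, we conclude that
$$\Delta_K\le(1+o(1))\,\tau y_K,\qquad y_K=e^{\beta-1-K(N+1)\beta}.$$

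### 2. Lower bound

Take $p=\delta_{Ky}$. By (A1) and $\ln(1+t)\le t$,
$$\Delta_K\ge\eta y\int_0^1\frac{1-K(1-s)}{(y+1-s)(N+s)}\,ds\ge\eta y\left[\frac{\ln(1+1/y)+\beta}{N+1+y}-K\beta\right].$$
At $y=y_K$ this is $(1+o(1))\,\tau y_K$. Since $\tau e^\beta=\eta/N$, the two bounds give (9).

## Appendix E: Optimum brightness distribution of the source

### 1. A single brightness is never optimal

By (C2), $\delta_0$ is not a minimizer. For $0<x\le N_S$, consider $p_\epsilon=(1-\epsilon)\delta_x+\epsilon\delta_0$, which obeys the power constraint. Since $\ln V_{p_\epsilon}$ is convex in $\epsilon$, monotone convergence gives
$$\lim_{\epsilon\downarrow0}\frac{F(p_\epsilon)-F(\delta_x)}{\epsilon}=-\int_0^1\frac{\eta\,(H_0-H_x)}{H_x^2V_x}\,ds=-\infty.$$
The integral diverges because $H_0=1/(Ks)$, while $H_x$ and $V_x$ are continuous and positive on $[0,1]$. So $\delta_x$ is not a minimizer either.

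### 2. Two receivers

For $K=2$ we have $\theta=1-2s$ and $z=4s(1-s)=1-\theta^2$. Equation (A2) becomes
$$W_p(s)=s\,\frac{1+\theta u_p}{1-\theta u_p},$$
so $W_p(s)W_p(1-s)=s(1-s)$ for every $p$. By Cauchy–Schwarz,
$$V_p(s)V_p(1-s)\ge\Big[\sqrt{\nu_s\nu_{1-s}}+\eta\sqrt{s(1-s)}\Big]^2.$$
Since $\nu_s=(1-\eta)(N_B+s)$, taking logarithms and integrating shows that the right side of (10) bounds $C_2$ from above at every power.

Equality holds if $W_p(s)/\nu_s=W_p(1-s)/\nu_{1-s}$ for all $s$. After cross-multiplying, this is implied by
$$N_B(1-z)\,u_p^2-(2N_B+z)\,u_p+N_B=0.\tag{E1}$$

To check (11), we use the integrals
$$\int_0^{x_*}\sqrt{\frac{x_*-x}{x}}\,\frac{dx}{x+z}=\pi\Big(\sqrt{1+\frac{x_*}{z}}-1\Big),\qquad\int_0^{x_*}\sqrt{\frac{x_*-x}{x}}\,dx=\frac{\pi x_*}{2}.$$
The first, at $z=1$, shows that $p_*$ has total mass one. The second gives $\int(1+x)\,p_*(dx)=N_B+1$, so $p_*$ has mean $N_B$. Partial fractions then give
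$$u_{p_*}=\frac{2N_B+z-\sqrt{z(z+x_*)}}{2N_B(1-z)},$$
which is a root of (E1). Thus $p_*$ attains the bound whenever $N_S\ge N_B$, proving (10). ∎
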